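\documentclass{article}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathscr{H}_r}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}

\title{\Large\textbf{Sharp Truncation Bounds for Orthonormal Kernel Expansions on the Real Line}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how many terms a single orthonormal expansion of a translation-invariant kernel on $\R$ needs in order to match the uniform accuracy of the best $N$-term expansion on each interval $[-T,T]$ with $T\ge1$, for errors at most $1/2$. The Fourier transform of the kernel is assumed to be positive and non-increasing in $|\omega|$, and to decay as $\exp(-|\omega|^{p+o(1)})$ for a finite $p\ge0$. With $\kappa=1/\max\{1,p\}$, we prove that (i) the best orthonormal basis needs $(\kappa+o(1))N\log N$ terms and (ii) for $p>0$ the best polynomial growth exponent among Mercer bases with positive, integrable, even and unimodal weights is $1+\kappa$. Here $\kappa=1$ for the Mat\'ern and Cauchy kernels and $\kappa=1/2$ for the Gaussian kernel. The Laguerre and Hermite expansions of Tronarp and Karvonen need at least a constant multiple of $N^2$ terms.
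\end{abstract}

\section{Introduction}

Let $r(t,u)=\Phi(t-u)$ be a real positive-definite kernel on $\R$ and $\HH$ its reproducing kernel Hilbert space (RKHS) of complex-valued functions. Every ordered orthonormal basis $\Psi=(\psi_m)_{m\ge0}$ of $\HH$ gives an expansion of $r$ and its truncations,
\[
r(t,u)=\sum_{m=0}^\infty\psi_m^*(t)\psi_m(u)\quad\text{and}\quad r_n(t,u)=\sum_{m=0}^{n-1}\psi_m^*(t)\psi_m(u).
\]
Tronarp and Karvonen~\cite{TK} construct such bases by convolving an orthonormal basis of $\LL_2(\R)$ with a square root of the kernel, and obtain closed forms for half-integer Mat\'ern kernels, the Cauchy kernel and the Gaussian kernel. Their convolution operator is unitary onto $\HH$, so every orthonormal basis arises in this way. These expansions are valid on the whole line, and no domain has to be fixed in advance. Equivalently, one expansion serves all length-scales, because approximating $r(\lambda t,\lambda u)$ on $[-1,1]^2$ with the functions $\psi_m(\lambda t)$ amounts to approximating $r$ on $[-\lambda,\lambda]^2$. In this article we compute the least number of terms at which this convenience can be had.

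Approximation on one given interval is well understood. It goes back to the dimension theorem of Landau and Pollak~\cite{LP} and the eigenvalue asymptotics of Widom~\cite{Widom}. Error bounds for Fourier-type expansions fitted to the domain are given in~\cite{BGR,SS}, and Janz, Akhavan and Tsybakov~\cite{JAT} obtain sharp orders for the effective dimension on a fixed cube under spectral conditions similar to ours. On the whole line, the truncation bounds in~\cite{TK} concern one weighted Hilbert--Schmidt norm for each of the Mat\'ern and Gaussian kernels. Bisiacco and Pillonetto~\cite{BP} determine, on the $\ell_p$ scale, how fast the supremum norms of the terms in an expansion of the Gaussian kernel can decay, and uncertainty principles for orthonormal sequences~\cite{JP} limit their joint localisation in time and frequency. We know of no earlier result that compares one expansion with the optimal expansions of all intervals.

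\subsection{One basis for all intervals}

We write $\hat f(\omega)=\int f(t)e^{-i\omega t}\dif t$ and $S=\hat\Phi$. Throughout the article we assume the following.
\begin{itemize}
\item[(A)] The function $\Phi\in C(\R)\cap\LL_1(\R)$ is real and even, $\Phi(0)=1$, and $S$ is positive and non-increasing on $[0,\infty)$. Moreover, with $\ell(\omega)=\log(S(0)/S(\omega))$, the limit
\[
p=\lim_{\omega\to\infty}\frac{\log\ell(\omega)}{\log\omega}
\]
exists and is finite.
\end{itemize}
Mat\'ern kernels have $p=0$, the Cauchy kernel has $p=1$, and the Gaussian kernel has $p=2$. We set
\[
\kappa=1/\max\{1,p\}.
\]
For an accuracy $\eps$ and an interval $[-T,T]$, define
\[
n_\Psi(\eps,T)=\min\Big\{n:\max_{|t|,|u|\le T}|r(t,u)-r_n(t,u)|\le\eps\Big\}\quad\text{and}\quad n_*(\eps,T)=\min_\Psi n_\Psi(\eps,T).
\]
Thus $n_*(\eps,T)$ terms are needed when the basis may be tailored to $\eps$ and $T$. Call $(\eps,T)$ an \emph{$N$-pair} if $0<\eps\le1/2$, $T\ge1$ and $n_*(\eps,T)\le N$. The number of terms that the fixed basis $\Psi$ needs to match all tailored $N$-term expansions is
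\[
M_\Psi(N)=\max\{n_\Psi(\eps,T):(\eps,T)\text{ is an $N$-pair}\}.
\]

\begin{theorem}[Optimal orthonormal bases]\label{thm:main}
Under (A), every orthonormal basis $\Psi$ of $\HH$ satisfies
\[
\liminf_{N\to\infty}\frac{M_\Psi(N)}{N\log N}\ge\kappa,
\]
and there is a real-valued orthonormal basis for which $M_\Psi(N)/(N\log N)\to\kappa$.
\end{theorem}

In particular, no expansion is within a constant factor of optimal for all intervals and accuracies. The constant has a geometric interpretation. A tailored expansion covers a rectangle $\{|t|\le T,\ |\omega|\le\Omega\}$ of area $2\pi N$ in the time-frequency plane, provided that $\Omega$ is below roughly $N^\kappa$. A fixed expansion has to cover the union of these rectangles, a hyperbolic cross of area about $2\pi\kappa N\log N$. Logarithms of this origin are familiar in spectral theory~\cite{Simon}. The difficulty here is that the accuracies attached to different rectangles can differ by exponentially large factors.

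\subsection{On Mercer expansions}

By a \emph{unimodal weight} we mean a positive, integrable and even function $w$ that is non-increasing on $(0,\infty)$. A \emph{Mercer basis} for $w$ is an orthonormal basis of $\HH$ that consists of eigenfunctions of
\begin{equation}\label{eq:op}
\mathcal T_wf=\int_{-\infty}^\infty r(\cdot,u)f(u)w(u)\dif u,
\end{equation}
ordered so that the eigenvalues $\mu_0\ge\mu_1\ge\cdots$ do not increase. Tronarp and Karvonen argue that being Mercer is often of no advantage to an expansion~\cite[Section~1.2]{TK}. For smooth kernels and unimodal weights it is in fact a disadvantage, by a power of $N$.

\begin{theorem}[Optimal Mercer bases]\label{thm:mercer}
Suppose that (A) holds with $p>0$. Every Mercer basis $\Psi$ for a unimodal weight satisfies
\[
\limsup_{N\to\infty}\frac{\log M_\Psi(N)}{\log N}\ge1+\kappa.
\]
Equality holds for the weight $w(t)=\exp(-|t|^{\min\{1,p\}})$.
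\end{theorem}

The assumption $p>0$ cannot be dropped, as Proposition~\ref{prop:matern} shows.

\section{Summary of bounds}

Here we specialise the results to the kernels of~\cite{TK}. The orders of $n_*$ follow from Proposition~\ref{prop:single} and hold for $\eps\le1/2$ and $T\ge1$. The statements about the expansions of~\cite{TK} are proved in Section~\ref{sec:TK}. The letters $c$ and $C$ denote positive constants that may depend on the kernel, the weight and other fixed parameters.

\subsection{Mat\'ern kernels}

For order $\alpha>0$ we have $S(\omega)=c(1+\omega^2)^{-\alpha-1/2}$ and $n_*(\eps,T)\asymp T\eps^{-1/(2\alpha)}$. The Mat\'ern--Laguerre bases for half-integer $\alpha$ have $M_\Psi(N)\ge cN^2$. The optimum is $(1+o(1))N\log N$, and a Mercer basis for the weight $(1+|t|)^{-2\alpha-1}$ attains it up to a constant factor.

\subsection{Cauchy kernel}

For $\Phi(t)=1/(1+t^2)$ we have $S(\omega)=\pi e^{-|\omega|}$ and $n_*(\eps,T)\asymp T\log(1/\eps)$. The Cauchy--Laguerre bases have $M_\Psi(N)\ge cN^2$. The optimum is $(1+o(1))N\log N$, but no Mercer basis for a unimodal weight has an exponent below $2$.

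\subsection{Gaussian kernel}

For $\Phi(t)=e^{-t^2/2}$ we have $S(\omega)=\sqrt{2\pi}\,e^{-\omega^2/2}$, and $n_*(\eps,T)\asymp T\sqrt{\log(1/\eps)}$ when $T^2\ge\log(1/\eps)$. The Hermite basis of~\cite{TK}, which is Mercer for a Gaussian weight, has $M_\Psi(N)\ge cN^2$. The best exponent for unimodal weights is $3/2$, attained by $e^{-|t|}$. The optimum over all bases is $(\frac12+o(1))N\log N$.

\section{Expansions on a single interval}

The results of this section are versions of classical estimates. We prove them because we need bounds that are uniform in both $\eps$ and $T$.

\subsection{Truncation error}

The RKHS norm is given by $\|f\|_r^2=\frac1{2\pi}\int|\hat f|^2/S$; see~\cite[Theorem~10.12]{Wendland}. Translations and complex conjugation preserve it. Let $\sigma$ be the probability measure $S(\omega)\dif\omega/2\pi$, let
\[
\tau(\Omega)=\sigma\{|\omega|>\Omega\},
\]
and define $\Omega_\eps$ by $\tau(\Omega_\eps)=\eps$. By (A),
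\begin{equation}\label{eq:tail}
\tau(\Omega)-\tau(\Omega+1)\ge S(\Omega+1)/\pi,\qquad\text{and}\qquad\tau(\Omega)=\exp(-\Omega^{p+o(1)})\ \text{ if }p>0.
\end{equation}

Write $k_t=r(\cdot,t)$, so that $\hat k_t(\omega)=S(\omega)e^{-i\omega t}$. For a subspace $V\subset\HH$ with orthonormal basis $\psi_0,\dots,\psi_{n-1}$, set
\[
e_V(t)=\operatorname{dist}(k_t,V)^2=1-\sum_{m<n}|\psi_m(t)|^2=\sup\{|f(t)|^2:f\perp V,\ \|f\|_r\le1\}.
\]
We say that $V$ \emph{resolves} $(\eps,T)$ if $e_V\le\eps$ on $[-T,T]$. When a basis $\Psi$ is fixed, $P_n$ is the orthogonal projection onto the span of its first $n$ elements and $e_n$ is the function $e_V$ of this span. The kernel $r-r_n$ is positive-semidefinite with diagonal $e_n$. Hence $n_\Psi(\eps,T)$ is the least $n$ such that $e_n\le\eps$ on $[-T,T]$, and $n_*(\eps,T)$ is the least dimension of a subspace that resolves $(\eps,T)$. Both are finite by Dini's theorem.

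For any integrable $w\ge0$, the operator~\eqref{eq:op} on $\HH$ is positive, has trace $\int w$, and satisfies $\langle f,\mathcal T_wf\rangle_r=\int|f|^2w$. Since $\int e_Vw$ is the trace of its compression to $V^\perp$, Ky Fan's principle gives
\begin{equation}\label{eq:kyfan}
\min_{\dim V\le n}\int e_Vw=\sum_{m\ge n}\mu_m,
\end{equation}
and the first $n$ eigenfunctions attain the minimum (compare~\cite{Ismagilov}). For a Mercer basis we also have
\begin{equation}\label{eq:proj}
\mu_{n-1}\|P_nf\|_r^2\le\int|f|^2w\quad\text{for all }f\in\HH.
\end{equation}

Finally, for every $\theta\in(0,1)$ there is a smooth, even, non-negative function $\chi$, supported in $[-1,1]$ and with $\chi(0)>0$, such that
\begin{equation}\label{eq:bump}
|\hat\chi(\omega)|\le C\exp(-|\omega|^\theta).
\end{equation}
One can take an infinite convolution of centred uniform densities~\cite{Ingham}.

\subsection{The optimal number of terms}

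Let $B$ be an interval of length $b$, let $\delta\in(0,1]$ and $R>0$, and put $h=2\pi/((1+\delta)b)$. Denote by $X(B,\delta,R)\subset\HH$ the span of the functions with Fourier transforms
\[
\mathbf 1_B(\omega)S(\omega)e^{-i\omega jh}\quad\text{for }j\in\mathbb Z\text{ with }|jh|\le R.
\]
This space increases with $R$ and has dimension at most $(1+\delta)bR/\pi+1$. The next lemma uses the oversampling device of Helms and Thomas~\cite{HT}.

\begin{lemma}[Approximation in a band]\label{lem:band}
For $|t|\le R$, the distance in $\HH$ from the function with Fourier transform $\mathbf 1_B\hat k_t$ to $X(B,\delta,R)$ is at most
\[
63\,\delta^{-1}\exp\big(-\delta b(R-|t|)/12\big)\,\sigma(B)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $y=\delta b(R-|t|)/2$ and $m=\lfloor y/(2e)\rfloor$. If $m\le1$, then $63e^{-y/6}>1$ and the zero function suffices. Let $m\ge2$. Take the indicator of the interval of length $(1+\delta/2)b$ concentric with $B$, and convolve it $m$ times with the uniform density on $[-\delta b/(4m),\delta b/(4m)]$. The result $\zeta$ equals one on $B$ and is supported in a concentric interval of length $2\pi/h$. On the latter interval we have the Fourier series
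\[
\zeta(\omega)e^{-i\omega t}=\sum_{j\in\mathbb Z}a_je^{-i\omega jh},\qquad|a_j|\le(2m/y_j)^m,\qquad y_j=\delta b|jh-t|/2.
\]
For $jh>R$ the numbers $y_j$ are at least $y$ and are spaced at least $\pi\delta/2$ apart, and likewise for $jh<-R$. Comparison with an integral, together with $y/(m-1)\le6e$, yields
\[
\sum_{|jh|>R}|a_j|\le2\Big(\frac{2m}y\Big)^m\Big(1+\frac{2y}{\pi\delta(m-1)}\Big)\le\frac{23}\delta e^{-m}\le\frac{63}\delta e^{-y/6}.
\]
This bounds uniformly on $B$ the error of truncating the series to $|jh|\le R$. Integrating its square against $\sigma$ proves the claim.
\end{proof}

\begin{proposition}[Single interval]\label{prop:single}
For all $\Omega,T>0$ and $\delta\in(0,1]$,
\[
\frac2\pi T\Omega\le n_*(\tau(\Omega),T)\le(1+\delta)\frac2\pi T(\Omega+1)+C_\delta\big(1+\ell(\Omega+1)\big).
\]
\end{proposition}

\begin{proof}
For the upper bound, use Lemma~\ref{lem:band} with $B=[-\Omega-1,\Omega+1]$ and
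\[
R=T+\frac{12}{\delta b}\log\frac{63}{\delta\eta},\qquad\text{where }\eta^2=S(\Omega+1)/\pi.
\]
By~\eqref{eq:tail}, the space $X(B,\delta,R)$ has error at most $\tau(\Omega+1)+\eta^2\le\tau(\Omega)$ on $[-T,T]$. Its dimension obeys the stated bound.

The lower bound follows Berezin~\cite{Berezin}. Let $w=\mathbf 1_{[-T,T]}$ and let $(g_m)$ be an orthonormal basis of $\LL_2(-T,T)$ consisting of eigenfunctions of the integral operator, extended by zero. Then $\mu_m=\frac1{2\pi}\int S|\hat g_m|^2$ and $\sum_m|\hat g_m(\omega)|^2=2T$. Put $s=S(\Omega)$. If a space of dimension $n$ resolves $(\tau(\Omega),T)$, then~\eqref{eq:kyfan} and Jensen's inequality give
\[
ns+2T\tau(\Omega)\ge\sum_m\min\{\mu_m,s\}\ge\frac{2T}{2\pi}\int\min\{S(\omega),s\}\dif\omega=2T\Big(\frac{s\Omega}\pi+\tau(\Omega)\Big).\qedhere
\]
\end{proof}

\begin{proposition}[Eigenvalue lower bounds]\label{prop:eig}
Let $w\ge0$ be integrable, even and non-increasing on $(0,\infty)$. Then
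\[
\mu_{n-1}\ge\tfrac12w(T)S(2\pi n/T)\quad(n\ge1,\ T>0)\qquad\text{and}\qquad\mu_{n-1}\ge w(1)n^{-Cn}\quad(n\ge2).
\]
\end{proposition}

\begin{proof}
We use the max-min principle. Choose $m$ with $2m+1\in\{n,n+1\}$ and consider the functions
\[
f(t)=\sum_{|j|\le m}c_j\frac{\sin\pi(x-j)}{\pi(x-j)},\qquad x=\frac{(2m+1)t}T.
\]
We have $\int|f|^2\dif x=\sum|c_j|^2$ and, by the Cauchy--Schwarz inequality,
\[
\int_{|x|>2m+1}|f|^2\dif x\le\frac{2(2m+1)}{\pi^2(m+1)}\sum|c_j|^2\le\frac12\sum|c_j|^2.
\]
Since $\hat f$ is supported in $|\omega|\le2\pi n/T$, it follows that $\int_{-T}^T|f|^2\dif t\ge\frac12S(2\pi n/T)\|f\|_r^2$. This proves the first bound.

For the second, take $f(t)=t^{-1}\sin(t)\,Q(e^{it/n})$, where $Q(z)=\sum_{j<n}c_jz^j$. As $\hat f$ is supported in $[-1,2]$, we have $\|f\|_r\le C\sum|c_j|$. For $s\in[0,1/n]$, the $n$ points $e^{i(s+j/n)/n}$ with $0\le j<n$ are at least $1/(2n^2)$ apart. Lagrange interpolation at these points and the bound $t^{-1}\sin t\ge1/2$ on $[0,1]$ give
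\[
\sum_{j<n}|c_j|\le2(4n^2)^{n-1}\sum_{j<n}|f(s+j/n)|.
\]
Squaring and integrating over $s$ yields $\|f\|_r^2\le n^{Cn}\int_0^1|f|^2$.
\end{proof}

Proposition~\ref{prop:single}, and Proposition~\ref{prop:eig} with $w=\mathbf 1_{[-1,1]}$ combined with~\eqref{eq:kyfan}, show that for $N\ge2$ every $N$-pair satisfies
\begin{equation}\label{eq:pair}
T\Omega_\eps\le\pi N/2,\qquad T\le CN,\qquad\eps\ge N^{-CN}.
\end{equation}
In particular, $M_\Psi(N)$ is finite.

\section{Expansions on all intervals}

This section proves Theorem~\ref{thm:main}.

\subsection{A time-frequency inequality}

The next proposition says that the costs of accuracy at different locations add up, with no loss in the leading constant. Its proof uses the short-time Fourier transform, in the spirit of the coherent state bounds of Berezin and Lieb~\cite{Berezin,Lieb}. Normalise the function in~\eqref{eq:bump} by $\int\chi^2=1$, so that $\gamma=|\hat\chi|^2/2\pi$ is a probability density.

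\begin{proposition}[Additivity of local costs]\label{prop:phase}
Let $A,\Lambda,L>0$ and
\[
D=\int\exp\big(\min\{\Lambda|y|/L,\ \ell(A)\}\big)\gamma(y)\dif y.
\]
Let $E\subset\R$ be a bounded measurable set and $\Omega\colon E\to(0,A]$ a measurable function. If a finite-dimensional subspace $V\subset\HH$ satisfies $e_V\le\tau(\Omega(x))$ on $[x-L,x+L]$ for every $x\in E$, then
\[
D\dim V\ge\frac1\pi\int_E\Big(\Omega(x)-\frac{\ell(\Omega(x))}\Lambda\Big)\dif x.
\]
\end{proposition}

\begin{proof}
We first regularise $1/S$. Define
\[
\tilde\ell(\xi)=\min_{s\ge0}\big[\ell\big(\min\{(|\xi|-s)_+,A\}\big)+\Lambda s\big]\quad\text{and}\quad W=e^{\tilde\ell}/S(0).
\]
The function $\tilde\ell$ is even, non-decreasing on $[0,\infty)$ and $\Lambda$-Lipschitz, and $0\le\tilde\ell\le\min\{\ell,\ell(A)\}$. With $\gamma_L(y)=L\gamma(Ly)$ we therefore have
\begin{equation}\label{eq:W1}
W*\gamma_L\le DW\le D/S.
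\end{equation}
Suppose that $0<\xi\le A$ and $\tilde\ell(\xi)<\ell(\xi)$. Then the minimum is attained at some $s>0$. Using $s-u$ at the point $\xi-u$ for small $u>0$ shows that the left derivative of $\tilde\ell$ at $\xi$ equals $\Lambda$. For $\Omega\le A$, such points thus occupy a subset of $[0,\Omega]$ of measure at most $\ell(\Omega)/\Lambda$. At all other points of $[0,\Omega]$ we have $WS=1$. Hence
\begin{equation}\label{eq:W2}
\int_{|\xi|\le\Omega}W\dif\sigma\ge\frac1\pi\Big(\Omega-\frac{\ell(\Omega)}\Lambda\Big).
\end{equation}

Let $\chi_L(t)=L^{-1/2}\chi(t/L)$, so that $|\hat\chi_L|^2=2\pi\gamma_L$. For $f\in\HH$ set
\[
\mathcal Vf(x,\xi)=\int f(t)\chi_L(t-x)e^{-i\xi t}\dif t=\frac1{2\pi}\int\hat f(\omega)\hat\chi_L(\xi-\omega)e^{i(\omega-\xi)x}\dif\omega.
\]
Take an orthonormal basis $\psi_0,\dots,\psi_{n-1}$ of $V$ and put $\rho=\frac1{2\pi}\sum_{m<n}|\mathcal V\psi_m|^2$. Plancherel's theorem in $x$ and~\eqref{eq:W1} give
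\begin{equation}\label{eq:rho1}
\iint W(\xi)\rho(x,\xi)\dif\xi\dif x=\sum_{m<n}\frac1{2\pi}\int|\hat\psi_m|^2\,(W*\gamma_L)\le Dn.
\end{equation}
Now fix $x\in E$ and write $\Omega=\Omega(x)$. Plancherel's theorem in $\xi$ gives
\begin{equation}\label{eq:rho2}
\int\rho(x,\xi)\dif\xi=\int\chi_L(t-x)^2(1-e_V(t))\dif t\ge\sigma\{|\xi|\le\Omega\}.
\end{equation}
The functional $f\mapsto\mathcal Vf(x,\xi)$ on $\HH$ has squared norm $(S*\gamma_L)(\xi)$, so $2\pi\rho(x,\cdot)\le S*\gamma_L$ by Bessel's inequality. Because $S$ is even and non-increasing on $[0,\infty)$, translation cannot increase its integral over $[-s,s]$. Thus $\int_{|\xi|\le s}\rho(x,\xi)\dif\xi\le\sigma\{|\xi|\le s\}$. Subtracting this from~\eqref{eq:rho2}, we get
\begin{equation}\label{eq:rho3}
\int_{|\xi|>s}\rho(x,\xi)\dif\xi\ge\sigma\{s<|\xi|\le\Omega\}\quad\text{for every }s\ge0.
\end{equation}
Since $W(\xi)=W(0)+\int_0^{|\xi|}W'(s)\dif s$ with $W'\ge0$, the bounds~\eqref{eq:rho2} and~\eqref{eq:rho3} imply
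\[
\int W(\xi)\rho(x,\xi)\dif\xi\ge\int_{|\xi|\le\Omega}W\dif\sigma.
\]
It remains to integrate over $x\in E$ and apply~\eqref{eq:W2} and~\eqref{eq:rho1}.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $V$ be the span of the first $M_\Psi(N)$ basis functions, so that $V$ resolves all $N$-pairs. Fix $\delta\in(0,\kappa/4)$ and set
\[
A=N^\kappa,\qquad\Lambda=N^{1-\kappa+\delta},\qquad L=N^{1-\kappa+2\delta},
\]
\[
E=\{x:N^{1-\kappa+3\delta}\le|x|\le N^{1-\delta}\},\qquad\Omega(x)=\frac{\pi N}{2(1+2\delta)|x|}.
\]
All the following estimates are uniform in $x\in E$ as $N\to\infty$. We have $N^\delta\le\Omega(x)\le2N^{\kappa-3\delta}$ and $L=o(|x|)$. Moreover, $\ell(\Omega(x)+1)=o(N)$ because $(\kappa-3\delta)p<1$. Proposition~\ref{prop:single} gives
\[
n_*\big(\tau(\Omega(x)),|x|+L\big)\le\Big(\frac{1+\delta}{1+2\delta}+o(1)\Big)N.
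\]
For large $N$, the pair $(\tau(\Omega(x)),|x|+L)$ is therefore an $N$-pair, and Proposition~\ref{prop:phase} applies to $V$.

Since $\kappa(p-1)_+=1-\kappa$, we have $\ell(\Omega(x))/\Omega(x)\le N^{1-\kappa+o(1)}=o(\Lambda)$. Choose $\theta<1$ in~\eqref{eq:bump} with $2(1-\theta)<\delta\theta$. For large $N$ we have $\ell(A)\le N^2$, and hence
\[
\min\{\Lambda|y|/L,\ell(A)\}\le N^{2(1-\theta)-\delta\theta}|y|^\theta.
\]
As $\gamma(y)\le C\exp(-2|y|^\theta)$, dominated convergence shows that $D\to1$. Consequently,
\[
M_\Psi(N)\ge\frac{1-o(1)}\pi\int_E\Omega(x)\dif x=(1-o(1))\frac{\kappa-4\delta}{1+2\delta}N\log N.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Construction of an optimal basis}

For large $N$, let $A_N$ be the largest $A\le2N$ such that $\ell(A+1)\le N/\log^4N$. Then $A_N$ is non-decreasing and $A_N=N^{\kappa+o(1)}$ by (A). We treat $N$-pairs with $\Omega_\eps\le A_N$ by splitting the frequency axis into narrow bands. Put $\omega_0=0$ and $\omega_j=e^{\sqrt j}$ for $j\ge1$, and let
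\[
B_j=[\omega_j,\omega_{j+1}],\quad\delta_j=(j+1)^{-1/2},\quad v_j=\max\{\omega_j-1,\Omega_{1/2}\},\quad R_j=(1+\delta_j)\frac{\pi N}{2v_j}.
\]
The length $b_j$ of $B_j$ satisfies $b_j/v_j\sim\sqrt{j+1}-\sqrt j$, so $b_j/v_j\ge c\delta_j$ for all $j$. Define
\[
X_N=\sum_{j\,:\,\omega_j\le A_N+1}\big[X(B_j,\delta_j,R_j)+X(-B_j,\delta_j,R_j)\big].
\]
These spaces increase with $N$ and are closed under complex conjugation.

\begin{proposition}[Main part]\label{prop:X}
We have $\dim X_N\le(\kappa+o(1))N\log N$. For large $N$, the space $X_N$ resolves every $N$-pair with $\Omega_\eps\le A_N$.
\end{proposition}

\begin{proof}
Only indices $j\le\log^2(2N+1)$ occur, and so
\[
\dim X_N\le N\sum_{\omega_j\le A_N+1}(1+\delta_j)^2\frac{b_j}{v_j}+O(\log^2N)=(1+o(1))N\log A_N.
\]
Let $(\eps,T)$ be an $N$-pair with $\Omega=\Omega_\eps\le A_N$. The bands $\pm B_j$ with $\omega_j\le\Omega+1$ cover $[-\Omega-1,\Omega+1]$. For these $j$ we have $v_j\le\Omega$, so~\eqref{eq:pair} gives $T\le\pi N/(2v_j)$ and
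\[
\delta_jb_j(R_j-T)\ge c\delta_j^3N\ge cN/\log^3N.
\]
Functions with spectra in different bands are orthogonal. By Lemma~\ref{lem:band}, for $|t|\le T$,
\[
e_{X_N}(t)\le\tau(\Omega+1)+C(\log N)^2\exp(-cN/\log^3N).
\]
Since $S(\Omega+1)\ge S(0)\exp(-N/\log^4N)$, the last term is at most $S(\Omega+1)/\pi$ for large $N$. Now~\eqref{eq:tail} gives $e_{X_N}(t)\le\eps$.
\end{proof}

\begin{proposition}[Remaining pairs]\label{prop:Y}
For large $N$ there are subspaces $Y_N$, closed under conjugation and of dimension $o(N\log N)$, that resolve every $N$-pair with $\Omega_\eps>A_{N/2}$.
\end{proposition}

\begin{proof}
It suffices to construct, for each fixed $\delta>0$ and all large $N$, such a space of dimension at most $(C\delta+o(1))N\log N$ with an absolute constant $C$. By~\eqref{eq:pair}, the pairs in question have $T\le N^{1-\kappa+\delta}$ for large $N$.

Consider first those with $T\ge N^{1-\kappa-\delta}$. For each $T'\in\{1,2,4,\dots\}$ between $\frac12N^{1-\kappa-\delta}$ and $N^{1-\kappa+\delta}$, choose a space $U$ of dimension at most $N$ that minimises $\max_{|t|\le T'}e_U(t)$. To see that a minimiser exists, take weak limits $f_1,\dots,f_N$ of orthonormal bases along a minimising sequence of $N$-dimensional spaces, and let $U$ be their span. Bessel's inequality passes to the limit. Applied to the projection of $k_t$ onto $U$, it gives $e_U(t)\le1-\sum_m|f_m(t)|^2$, which is the limit of the errors.

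An $N$-pair with $T'\le T<2T'$ has $\eps\ge\max_{|t|\le T'}e_U(t)$. It is therefore resolved by the sum of the translates of $U$ by $T'$ and $-T'$. These translates and their conjugates, over all $T'$, span a space of dimension at most $4N(2\delta\log_2N+2)$.

Pairs with $T<N^{1-\kappa-\delta}$ occur only if $p>1$, in which case $\kappa=1/p$. Let $U$ be the span of the derivatives $\Phi^{(j)}$ for $j<m=\lceil N\sqrt{\log N}\rceil$. For every $q<p$ we have $S(\omega)\le C\exp(-|\omega|^q)$, and thus $\int\omega^{2m}\dif\sigma\le m^{2m(\kappa+o(1))}$. Taylor's formula for $e^{-i\omega t}$ gives, for $|t|\le T$ and large $N$,
\[
e_U(t)\le\frac{T^{2m}}{(m!)^2}\int\omega^{2m}\dif\sigma\le\big(Tm^{\kappa-1+o(1)}\big)^{2m}\le N^{-\delta m}.
\]
This is at most $\eps$ by~\eqref{eq:pair}. Adding $U$ increases the dimension by $m=o(N\log N)$.
\end{proof}

\begin{proof}[Proof of the existence statement in Theorem~\ref{thm:main}]
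Fix a large $N_0$. For $N\ge N_0$ define
\[
V_N=X_N+\sum_{i\,:\,N_0\le2^i<2N}Y_{2^i}.
\]
These spaces are nested and closed under conjugation, and $\dim V_N\le(\kappa+o(1))N\log N$. An $N$-pair with $\Omega_\eps\le A_N$ is resolved by $X_N$. Any other $N$-pair is resolved by $Y_{2^i}$ with $N\le2^i<2N$, because $A_N\ge A_{2^{i-1}}$. Every pair with $\eps\le1/2$ and $T\ge1$ is an $N$-pair for large $N$, so the closure of $\bigcup_NV_N$ contains all $k_t$ and equals $\HH$.

Applying the Gram--Schmidt process to real spanning sets of $V_{N_0},V_{N_0+1},\dots$ in turn gives a real orthonormal basis with $M_\Psi(N)\le\dim V_N$. Together with the lower bound, this proves the theorem.
\end{proof}

When $p<1$, as for Mat\'ern kernels, $A_N=2N$ for large $N$ and the spaces $Y_N$ are not needed. An optimal basis is then obtained by orthonormalising the explicit generators of the spaces $X_N$.

\section{Mercer expansions}

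We prove Theorem~\ref{thm:mercer} by showing that two demands on the weight conflict. Moderate accuracy on long intervals forces $w$ to decay slowly, and a slowly decaying weight makes high accuracy on short intervals expensive. We assume $p>0$ until Section~\ref{sec:matern}.

\subsection{Decay of the weight}

\begin{lemma}[Suppression near the origin]\label{lem:test}
Let $b<1+1/p$. For all large $T$ there is $g\in\HH$ such that $\|g-k_T\|_r\le1/5$ and $|g(t)|\le\exp(-T^b)$ for $|t|\le T/4$.
\end{lemma}

\begin{proof}
Choose $\beta>0$ and $\theta<1$ with $\beta p<\theta$ and $\theta(1+\beta)>b$, and let $\chi$ be as in~\eqref{eq:bump}. Truncating $S$ to a large interval and mollifying it with a narrow copy of $\chi$, we obtain $g_0\in\HH$ with
\[
\|g_0-k_0\|_r\le1/10,\qquad\operatorname{supp}\hat g_0\subset[-A,A],\qquad|g_0(t)|\le C\exp(-c|t|^\theta)
\]
for some fixed $A$. Put $\Omega=T^\beta$ and let $\Xi$ be the convolution of $\mathbf 1_{[-T/2,T/2]}$ with the function $\Omega\hat\chi(\Omega t)/(2\pi\chi(0))$, whose integral is one. Then $\Xi$ is bounded uniformly in $T$, and $\hat\Xi$ is supported in $[-\Omega,\Omega]$. Both $|1-\Xi(t)|$ for $|t|\le T/4$ and $|\Xi(t)|$ for $|t|\ge3T/4$ are at most $C\exp(-cT^{\theta(1+\beta)})$.

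Let $g=g_0(\cdot-T)(1-\Xi)$. The pointwise bound holds because $\theta(1+\beta)>b$. The function $f=g_0(\cdot-T)\Xi$ has $\|f\|_{\LL_2}\le C\exp(-cT^\theta)$, and $\hat f$ is supported in $|\omega|\le\Omega+A$. Hence
\[
\|f\|_r^2\le\|f\|_{\LL_2}^2/S(\Omega+A)\le C\exp\big(T^{\beta p+o(1)}-cT^\theta\big)\to0,
\]
which gives $\|g-k_T\|_r\le1/5$ for large $T$.
\end{proof}

\begin{proposition}[Slow decay]\label{prop:slow}
Let $\Psi$ be a Mercer basis for a unimodal weight $w$. If $1<b<1+1/p$ and $M_\Psi(N)\le N^b$ for all large $N$, then $\log(1/w(t))\le t^{(b-1)p+o(1)}$ as $t\to\infty$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:single}, $n_*(1/2,T)\le CT$. For large $T$ we therefore have $e_n(T)\le1/2$ with $n=\lceil CT^b\rceil$. Take $g$ from Lemma~\ref{lem:test} with an exponent $b'\in(b,1+1/p)$. Then $\|P_ng\|_r\ge2^{-1/2}-1/5>1/2$ and $\|g\|_{\LL_2}^2\le S(0)\|g\|_r^2\le C$. By~\eqref{eq:proj},
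\[
\tfrac14\mu_{n-1}\le\int|g|^2w\le C\exp(-2T^{b'})+Cw(T/4).
\]
The first term on the right is $o(\mu_{n-1})$ by the second bound in Proposition~\ref{prop:eig}. The first bound in that proposition then gives
\[
\tfrac12w(T/8)S(16\pi n/T)\le\mu_{n-1}\le Cw(T/4).
\]
Thus $\log w(T/8)-\log w(T/4)\le T^{(b-1)p+o(1)}$. Sum this over dyadic $T$ and use the monotonicity of $w$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mercer}]
Suppose that it fails. Then $M_\Psi(N)\le N^b$ for all large $N$ and some $b\in(1,1+\kappa)$, so Proposition~\ref{prop:slow} applies. Let $q=1/\kappa=\max\{1,p\}$ and fix a small $\delta>0$. For a parameter $\Omega\to\infty$, set
\[
T=\Omega^{q-1+\delta},\qquad\eps=\exp(-\Omega^{p+\delta}),\qquad n=n_\Psi(\eps,T).
\]
By~\eqref{eq:tail}, $\Omega_\eps=\Omega^{1+\delta/p+o(1)}$. Proposition~\ref{prop:single} and our supposition give
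\begin{equation}\label{eq:nupper}
n\le\Omega^{b(q+\delta+\delta/p)+o(1)}.
\end{equation}

Next we show that $\mu_{n-1}$ is small. Choose $\theta<1$ with $\theta(q+\delta)>p$, normalise $\chi$ in~\eqref{eq:bump} by $\int\chi=1$, and define
\[
g=\int\phi(t)k_t\dif t,\qquad\text{where }\phi(t)=T^{-1}\chi(t/T)e^{i\Omega t}.
\]
Since $\phi$ is supported in $[-T,T]$ and $\int|\phi|=1$, we have $\|g-P_ng\|_r^2\le\eps$. Also $\hat g=S\hat\phi$, where $\hat\phi(\omega)=\hat\chi(T(\omega-\Omega))$ is at least $\cos1>1/2$ for $|\omega-\Omega|\le1/T$. Therefore
\[
\|g\|_r^2=\int|\hat\phi|^2\dif\sigma\ge\frac{S(\Omega+1)}{4\pi T}=\exp(-\Omega^{p+o(1)}).
\]
For large $\Omega$ this exceeds $2\eps$, so $\|P_ng\|_r^2\ge\frac12\|g\|_r^2$. Splitting the next integral at $|\omega|=\Omega/2$, we obtain
\[
\sup_t|g(t)|\le\int|\hat\phi|\dif\sigma\le\tau(\Omega/2)^{1/2}\|g\|_r+Ce^{-(T\Omega/2)^\theta}\le\exp(-\Omega^{p+o(1)})\|g\|_r.
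\]
As $w$ is integrable,~\eqref{eq:proj} yields $\mu_{n-1}\le\exp(-\Omega^{p+o(1)})$.

Now let $t=\Omega^{1/(b-1)-\delta}$. By Proposition~\ref{prop:slow}, $\log(1/w(t))\le\Omega^{p-\delta p(b-1)+o(1)}$. The bound $\mu_{n-1}\ge\frac12w(t)S(2\pi n/t)$ of Proposition~\ref{prop:eig} then forces $\ell(2\pi n/t)\ge\Omega^{p+o(1)}$, so that
\[
n\ge t\,\Omega^{1+o(1)}=\Omega^{b/(b-1)-\delta+o(1)}.
\]
Comparing this with~\eqref{eq:nupper} and letting $\delta\to0$ gives $q\ge1/(b-1)$. Hence $b\ge1+\kappa$, a contradiction.
\end{proof}

\subsection{An optimal weight}

\begin{proof}[Proof of the equality statement in Theorem~\ref{thm:mercer}]
Let $a=\min\{1,p\}=\kappa p$ and $w(t)=\exp(-|t|^a)$. Fix $\delta\in(0,\kappa/p)$. By Proposition~\ref{prop:single}, for large $N$ the pair $(\tau(N^{\kappa+\delta}),N^{1+\delta})$ is resolved by a space of dimension at most $n=\lceil N^{1+\kappa+3\delta}\rceil$. Using~\eqref{eq:kyfan} and~\eqref{eq:tail}, we find that the Mercer basis satisfies
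\[
\int e_nw\le C\tau(N^{\kappa+\delta})+\int_{|t|>N^{1+\delta}}w\le\exp(-N^{a+\delta a/2}).
\]
The function $e_n^{1/2}$ takes values in $[0,1]$ and is Lipschitz uniformly in $n$, because $\|k_t-k_u\|_r^2\le|t-u|^2\int\omega^2\dif\sigma$. For every $N$-pair $(\eps,T)$ we thus have, using $T\le CN$,
\[
\max_{|t|\le T}e_n(t)^{3/2}\le C\int_{-T-1}^{T+1}e_n\le C\exp\big(CN^a-N^{a+\delta a/2}\big).
\]
On the other hand,~\eqref{eq:pair} gives $\eps\ge\tau(\pi N/2)$ and $\eps\ge N^{-CN}$, so $\log(1/\eps)\le N^{a+o(1)}$. Hence $M_\Psi(N)\le n$ for large $N$. Since $\delta$ can be arbitrarily small, the proof is complete.
\end{proof}

\subsection{Mat\'ern kernels}\label{sec:matern}

\begin{proposition}[Mat\'ern--Mercer truncation]\label{prop:matern}
For the Mat\'ern kernel of order $\alpha>0$, every Mercer basis for $w(t)=(1+|t|)^{-2\alpha-1}$ has $M_\Psi(N)\asymp N\log N$.
\end{proposition}

\begin{proof}
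Only the upper bound needs proof. Recall that $n_*(\eps,T)\asymp T\eps^{-1/(2\alpha)}$. For large $N$, Theorem~\ref{thm:main} therefore provides a space $V$ of dimension $n=\lceil2N\log N\rceil$ with
\[
e_V(t)\le C\min\{1,(1+|t|)/N\}^{2\alpha}\quad\text{for all }t\in\R.
\]
By~\eqref{eq:kyfan}, $n\mu_{2n}\le\int e_Vw\le CN^{-2\alpha}\log N$, so $\mu_{2n}\le CN^{-2\alpha-1}$.

Choose a smooth $\phi$ supported in $[-1,1]$ such that $1-\hat\phi$ vanishes at the origin to an order greater than $\alpha$. For $\Omega\ge1$ we have $\int|1-\hat\phi(\omega/\Omega)|^2\dif\sigma\le C\Omega^{-2\alpha}$. Comparing $f\in\HH$ with its convolution with $\Omega\phi(\Omega\,\cdot)$ gives
\[
|f(t)|^2\le C\Omega^{-2\alpha}\|f\|_r^2+C\Omega\int_{t-1}^{t+1}|f|^2.
\]
Let $f$ be a unit vector orthogonal to the first $2n$ Mercer functions, so that $\int|f|^2w\le\mu_{2n}$. For $1\le T\le N$ and $|t|\le T$, the choice $\Omega=N/T$ yields $|f(t)|^2\le C(T/N)^{2\alpha}$. Thus $e_{2n}\le C(T/N)^{2\alpha}$ on $[-T,T]$. It follows that $M_\Psi(\lfloor cN\rfloor)\le2n$ for a sufficiently small $c>0$.
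\end{proof}

\section{Laguerre and Hermite expansions}\label{sec:TK}

\begin{proposition}[Quadratic truncation lengths]
The Mat\'ern--Laguerre bases and the complex and real Cauchy--Laguerre bases of~\cite{TK}, in any order, and the Gaussian basis of~\cite{TK}, ordered by degree, satisfy $M_\Psi(N)\ge cN^2$ for large $N$.
\end{proposition}

\begin{proof}
For order $\alpha=\nu+1/2$, the Mat\'ern--Laguerre basis contains functions that on $t\ge0$ equal
\[
\psi^+_m(t)=\frac{\nu!}{\sqrt{(2\nu)!}}\frac{m!}{(m+\nu+1)!}(2t)^{\nu+1}\mathrm L_m^{(\nu+1)}(2t)e^{-t}.
\]
Fej\'er's formula~\cite[Theorem~8.22.1]{Szego} states that, uniformly for $x\in[1,2]$,
\[
\mathrm L_m^{(\eta)}(x)=\pi^{-\frac12}e^{\frac x2}x^{-\frac\eta2-\frac14}m^{\frac\eta2-\frac14}\cos\Big(2\sqrt{mx}-\frac{\eta\pi}2-\frac\pi4\Big)+O\big(m^{\frac\eta2-\frac34}\big).
\]
Hence $\int_{1/2}^1|\psi_m^+|^2\ge cm^{-\alpha-1}$ for large $m$. Any $n$ terms omit at least $n$ of the functions with $n\le m<3n$, so $\max_{|t|\le1}e_n(t)\ge cn^{-\alpha}$. As $(CN^{-2\alpha},1)$ is an $N$-pair for large $N$, the claim follows.

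In the other cases we use the $N$-pair $(1/2,T)$ with $T=cN$. The complex Cauchy--Laguerre functions have squared moduli $\frac12t^{2m}(1+t^2)^{-m-1}$, and the real ones are $\sqrt2$ times their real and imaginary parts. In both bases $1-e_n(T)\le n/(1+T^2)$, and so $n_\Psi(1/2,T)\ge T^2/2$.

The Gaussian basis is $\psi_m(t)=(2\sqrt2/3)^{1/2}(6^mm!)^{-1/2}e^{-t^2/3}\mathrm H_m(2t/\sqrt3)$. Mehler's formula on the diagonal,
\[
\sum_{m=0}^\infty\frac{(z/2)^m}{m!}\mathrm H_m(x)^2=\frac1{\sqrt{1-z^2}}\exp\Big(\frac{2zx^2}{1+z}\Big),
\]
with $z=1/6$ gives $\sum_m2^{-m}\psi_m(T)^2=\sqrt{32/35}\,e^{-2T^2/7}$. Thus $1-e_n(T)\le2^ne^{-2T^2/7}$, and $n_\Psi(1/2,T)\ge2T^2/(7\log2)-1$.
\end{proof}

\section{Conclusion}

The closed-form expansions of~\cite{TK} can need quadratically more terms than an expansion fitted to the interval and the accuracy. Under (A), a different choice of basis in the same construction reduces the requirement to $(\kappa+o(1))N\log N$, and no basis does better. When $p>0$, Mercer bases for unimodal weights cannot go below the exponent $1+\kappa$. Our optimal bases are not in closed form, and for $p\ge1$ a lower-order part of the construction uses minimising subspaces. It would be useful to have a closed-form basis with $M_\Psi(N)=O(N\log N)$ for any of the three classes of kernels. We have not treated higher dimensions or weights that are not unimodal.

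\end{document}
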